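# Direct adaptive optimal control of analytic nonlinear systems without persistent excitation: the trade-off between samples, resets and precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an optimal feedback can be learned from sampled states and integral reinforcements while the state is being regulated to zero. The problem is real-analytic, of order $n\ge2$, with controllable linearization. The input dynamics and a stabilizing gain are known, the internal dynamics are unknown, and the state cost is seen only through the reinforcement. The error is measured on a region where the optimal cost is analytic. A learner may use $J$ samples of $b$ bits taken on $M$ exponentially decaying transients. We give an Actor/Critic Policy Iteration algorithm which keeps the loop stable and, with high probability, has error at most $C\exp(-c\min\{J^{1/n},(Mb)^{1/(n+1)},b\})$. No rank or excitation condition is assumed. We also prove that no such learner does better, apart from the constants. In particular, with exact data one decaying trajectory yields the optimal nonlinear feedback on the whole region, with the same order of samples as unlimited resets would require.

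**Keywords:** Direct adaptive optimal control; Policy iteration; Neural networks; Persistence of excitation

## 1. Introduction

A regulator is built to bring the state to rest, while a learning mechanism needs the state to move. An adaptive optimal controller must do both. The conflict is sharpest for nonlinear systems, where the object to be learned is a function on a region of the state space and the closed loop supplies a single curve which shrinks to a point.

Policy Iteration (PI) for continuous-time systems was developed by Kleinman (1968), Saridis and Lee (1979) and Beard, Saridis, and Wen (1997), among others. Vrabie and Lewis (2009) wrote its evaluation step in integral form, so that a neural network Critic can be trained from sampled states and accumulated costs without a model of the internal dynamics. Their analysis integrates the residual over the whole region of interest, and their simulations restart the plant five times in each iteration. They also observe that weights fitted on one trajectory often differ from those fitted on another.

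Later methods assume persistence of excitation (Vamvoudakis & Lewis, 2010), inject exploration signals (Jiang & Jiang, 2014), or impose rank conditions on stored data (Kamalapurkar, Walters, & Dixon, 2013; Modares, Lewis, & Naghibi-Sistani, 2014). Recent convergence studies use a model on the whole domain (Ehring, Azmi, & Haasdonk, 2025; Meng et al., 2024). Wallace and Si (2023) single out excitation and ill-conditioning as main obstacles to continuous-time reinforcement learning.

The closest results on single trajectories concern identification. Shumaylov et al. (2025) characterize when a complete, exactly known trajectory determines an analytic vector field, and note that a stable planar spiral does so. Boullé, Halikias, Otto, and Townsend (2026) study one-shot identification within a finite analytic dictionary. Our question is different: the closed loop must generate its own data, the data are finite and inexact, and the goal is the optimal controller.

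In this paper we show that, for the analytic problems of Section 2, the best attainable error is $e^{-\Theta(d^*)}$, where

$$d^*=\min\{J^{1/n},\ (Mb)^{1/(n+1)},\ b\}.\tag{1}$$

Here $J$ counts samples, $M$ counts exponentially decaying transients, and $b$ is the measurement precision in bits. Up to constant factors, accuracy $\varepsilon$ is attainable exactly when

$$J\gtrsim\log^n(1/\varepsilon),\qquad b\gtrsim\log(1/\varepsilon),\qquad Mb\gtrsim\log^{n+1}(1/\varepsilon).$$

Thus resets do not reduce the order of the number of samples. They reduce the required number of bits, in inverse proportion to their number, until it reaches $\log(1/\varepsilon)$. The lower bound concerns learners which, like the integral PI algorithm, know the state cost only through the reinforcement.

The algorithm keeps the integral Bellman equation and the hybrid structure of Vrabie and Lewis (2009), with three changes. The Critic is fitted by linear programming and certifies its own accuracy. The Actor is projected on a bounded set, which plays the role of smoothing in the method of Moser (1966). Finally, the linear gain receives a vanishing random perturbation, frozen during each evaluation. Random gains were used for linear systems by Faradonbeh, Tewari, and Michailidis (2019). The proofs also draw on Poincaré's linearization, the determinant method of Bombieri and Pila (1989), folded Wronskians (Guruswami & Kopparty, 2016), and the Gaussian argument for adaptive linear information (Traub, Wasilkowski, & Woźniakowski, 1988).

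Section 2 formulates the problem. Section 3 proves convergence of the iteration when the Critic is accurate, and Section 4 obtains such a Critic from decaying data. Section 5 gives the online algorithm and the two main theorems. Section 6 contains examples.

## 2. Background and problem formulation

Consider, on a bounded open set $X\subset\mathbb R^n$ containing the origin, with $n\ge2$ and $u\in\mathbb R^m$, the system and running cost

$$\dot x=f(x)+g(x)u,\qquad r(x,u)=Q(x)+u^TRu,\qquad R>0.\tag{2}$$

The cost of a policy $\mu$ is $V^\mu=\int_0^\infty r\,dt$. The optimal cost $V^*$ is the infimum over inputs which keep the state in $X$ and steer it to zero. We assume:

- **A1.** $f,g,Q$ are real-analytic near $\overline X$, $f(0)=0$, $Q(0)=0$, and $Q(x)\ge c|x|^2$.
- **A2.** $(A,B)=(f'(0),g(0))$ is controllable, and a gain $K_0$ with $A+BK_0$ Hurwitz is known.
- **A3.** $V^*$ is real-analytic near a compact connected set $\Omega\subset X$ which has the origin in its interior.

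With $u^*=-\frac12R^{-1}g^T\nabla V^*$, the Hamilton–Jacobi–Bellman (HJB) equation is equivalent to the identity

$$(\nabla V^*)^T(f+gu)+r(x,u)=(u-u^*)^TR(u-u^*).\tag{3}$$

For $x\in\mathbb C^n$ let $|x|=\max_j|x_j|$. For a multi-index, $|\alpha|$ is the sum of its entries. We write $\|h\|_\rho$ for the supremum of $|h|$ on the complex polydisc $|x|\le\rho$, and $|h|_2$ for the Euclidean norm of the Taylor coefficients.

**Fact 1** (Lukes, 1969). Under A1 and stabilizability of $(A,B)$, the HJB equation has a holomorphic solution $x^TP^*x+O(|x|^3)$ on a polydisc, where $P^*>0$ solves the Riccati equation. It is obtained from a stable manifold, so its radius and bound depend only on the linear-quadratic data and on holomorphic bounds for the other terms.

This solution equals $V^*$ near zero. Indeed, by (3) it is optimal among trajectories staying in a small ball, and a trajectory leaving the ball pays a fixed cost after its last return. Hence A3 always holds for small $\Omega$.

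**Fact 2** (Bernstein–Walsh theorem; Siciak, 1962). Since $\Omega$ is a real compact set, it has a connected complex neighborhood $\Omega_{\mathbb C}$ on which polynomials of degree $k$ approximate $V^*$ uniformly within $Ce^{-ck}$.

We shrink $\Omega_{\mathbb C}$ so that $f,g,Q,V^*$ are holomorphic and bounded on it.

**Definition 1** (*Regulating learner*). Fix a sample time $T>0$. A learner knows $g,R,K_0$ and may use random numbers. Before each sample interval it chooses a control law, which acts on the true state in continuous time and may include probing. It may also reset the state, which starts a new *transient*. It observes

$$x(t),\qquad x(t+T),\qquad \int_t^{t+T}r\,d\tau,$$

with errors of size at most $2^{-b}$, where $1\le b\le\infty$. The errors are arbitrary but do not anticipate future random numbers. The learner is *regulating* if the state stays in $X$ and $|x(t)|\le C_*e^{-\omega_*(t-t')}$ for fixed $C_*,\omega_*>0$, where $t'$ is the start of the current transient. After at most $J\ge1$ intervals and $M\ge1$ transients it returns a policy $\hat u$.

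Computation is not charged. Constants $C,c>0$ may change from line to line and never depend on $J,M,b$ or the iteration number. They depend on the problem only through its linear-quadratic data, $K_0$, $T$, $\Omega$, the bounds and domains above, and a lower bound on the size of the initial state. Those used by the algorithm are a priori bounds, which need only be sufficiently conservative.

## 3. Policy iteration algorithm with a projected Actor

### 3.1. Policy iteration algorithm

For $h=O(|x|^2)$ let $h^{(2)}$ be its quadratic part and $h^+=h-h^{(2)}$. Cauchy's estimate gives $\|h^{(2)}\|_a\le\|h\|_a$. Fix a small radius $a$ and put

$$d_i=(5/4)^id_0,\qquad \eta_i=e^{-d_i},\qquad D_i=\lceil5d_i\rceil.$$

The large number $d_0$ is always chosen last.

Let $\mathcal Y_i$ be the set of real polynomials $Y=O(|x|^3)$ of degree at most $\Gamma D_i$ with $|Y|\le\Gamma$ on $\Omega_{\mathbb C}$. By Fact 2, for $\Gamma$ large, $\mathcal Y_i$ contains a polynomial within $e^{-D_i}$ of $V^{*+}$ on $\Omega_{\mathbb C}$.

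Start with $\mu_0(x)=K_0x$ and iterate two steps.

1. (*Policy evaluation*) Set $\tilde\mu_i(x)=\mu_i(x)+\kappa x$ with $\kappa\in[-\eta_i,\eta_i]^{m\times n}$. Find a real polynomial $\hat V_i=O(|x|^2)$ with
$$\|\hat V_i-V^{\tilde\mu_i}\|_a\le2a^2\eta_{i+1}.\tag{4}$$
2. (*Policy improvement*) Let $Y_{i+1}$ minimize $\|Y-\hat V_i^+\|_a$ over $\mathcal Y_i$, and set
$$W_{i+1}=\hat V_i^{(2)}+Y_{i+1},\qquad \mu_{i+1}=-\tfrac12R^{-1}g^T\nabla W_{i+1}.\tag{5}$$

### 3.2. Convergence of the policy iteration algorithm

For a stabilizing gain $K$ let $x^TP(K)x$ be its cost in the linearized problem, and let $\mathcal T(K)=-R^{-1}B^TP(K)$. This map is continuous, $\mathcal T^j(K_0)$ converges through stabilizing gains to the optimal gain $K^*$, and $|\mathcal T(K)-K^*|\le C|K-K^*|^2$ near $K^*$ (Kleinman, 1968). Fix a compact neighborhood $\mathcal S$ of the closure of this orbit, consisting of stabilizing gains.

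By (4), the gains $\tilde K_i=\tilde\mu_i'(0)$ satisfy $|\tilde K_{i+1}-\mathcal T(\tilde K_i)|\le C\eta_{i+1}$, with $C$ independent of $a$. Every small ball around $K^*$ is mapped by $\mathcal T$ into the ball of half the radius, which the exact orbit enters in finitely many steps. Hence, given $\beta>0$, there is $i_0\geq1$ such that for large $d_0$

$$\tilde K_i\in\mathcal S\ \text{ for all } i,\qquad |P(\tilde K_{i_0-1})-P^*|\le\beta.\tag{6}$$

Consequently all $W_i$ and $\tilde\mu_i$ are uniformly bounded on a fixed polydisc. Quadratic Lyapunov functions then give $\rho\le1$, $C_0\ge1$ and $\omega>0$, independent of $a$ and $d_0$, with the following property. For $\mu=\mu_0$ or $\mu=\tilde\mu_i$, and complex $|x(0)|\le\rho$,

$$e^{-C_0t}|x(0)|\le|x(t)|\le C_0e^{-\omega t}|x(0)|,\qquad \|V^\mu\|_\rho\le C_0.\tag{7}$$

We take $\rho$ so small that the real trajectories in (7) stay in $X$.

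**Theorem 1** (*Convergence*). *Assume A1–A3. For $a$ small and $d_0$ large, every sequence generated by (4) and (5) satisfies (7), and*

$$\|\mu_i-u^*\|_{C^1(\Omega)}+\|\tilde\mu_i-u^*\|_{C^1(\Omega)}\le Ce^{-cd_i}.$$

**Proof.** For $i\ge1$ let $E_i=a^{-2}\|W_i-V^*\|_a$. Apply Hadamard's three-circles theorem to $s\mapsto s^{-2}(W_i-V^*)(sv)$ with $|v|=1$, using the radii $a$, $2C_0a$ and $\rho$. For small $a$ it gives

$$\|W_i-V^*\|_{2C_0a}\le Ca^2E_i^{3/4}.$$

By the estimates of Cauchy and Schwarz, $\nu=\tilde\mu_i-u^*$ satisfies $|\nu(x)|\le C(E_i^{3/4}+\eta_i)|x|$ for $|x|\le C_0a$. Identity (3) holds for complex $x$, so $V^{\tilde\mu_i}-V^*=\int_0^\infty\nu^TR\nu\,dt$ along the closed loop. By (7),

$$a^{-2}\|V^{\tilde\mu_i}-V^*\|_a\le C(E_i^{3/2}+\eta_i^2).$$

Minimality of $Y_{i+1}$ gives $\|W_{i+1}-\hat V_i\|_a\le2\|\hat V_i-V^*\|_a+e^{-D_i}$. Together with (4),

$$E_{i+1}\le C_1(E_i^{3/2}+\eta_{i+1}),$$

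where $C_1$ is independent of $a$ and $d_0$.

By (6) and the bound on $Y_{i_0}$, we have $E_{i_0}\le C(\beta+\eta_0+a)$. We can therefore arrange that $\epsilon_i=(2C_1)^2E_i$ satisfies $\epsilon_{i_0}\le1/e$. Since $\epsilon_{i+1}\le\max\{\epsilon_i^{3/2},(2C_1)^3\eta_{i+1}\}$ and $\eta_{i+1}=\eta_i^{5/4}$, induction gives, for large $d_0$,

$$\epsilon_i\le\max\{\exp(-(3/2)^{i-i_0}),\ (2C_1)^3\eta_i\}.$$

Thus $E_i\le C\eta_i$ for all $i\geq1$, with $C$ now depending on $d_0$.

The functions $W_i-V^*$ are uniformly bounded on the connected set $\Omega_{\mathbb C}$. The three-circles theorem along a finite chain of polydiscs bounds them by $C\eta_i^c$ on a complex neighborhood of $\Omega$. Cauchy's estimate completes the proof. □

**Remark 1.** By (3), for large $i$ the policy $\mu_i$ gives $\dot V^*\le-r/2$ on $\Omega$. It is therefore admissible on $\{x\in\Omega:V^*(x)<\min_{\partial\Omega}V^*\}$.

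## 4. Neural-network-based approximation of the cost from decaying data

### 4.1. The Critic

Fix $i$ and write

$$D=D_i,\qquad L=L_i=\binom{D+n}{n},\qquad \Sigma=\sum_{|\alpha|\le D}|\alpha|=\frac{nDL}{n+1}.$$

Draw $\kappa$ uniformly from its cube, and let $\Phi$ be the time-$T$ map under $\tilde\mu_i$. The Critic uses $L$ sample intervals, with initial states $y_1,\dots,y_L$, collected in runs of length $\ell$ at amplitude $s$. Let $\Lambda$ be a large constant. There are two kinds of data.

- **(F)** *Free data*, $\ell=L$. Starting from the present state $y_1\ne0$, record $L$ consecutive intervals. Here $s$ is any known number with $|y_1|\le s\le4|y_1|$.
- **(R)** *Reset data*, $1\le\ell<L$. Draw $s$ uniformly from $[\frac12e^{-\Lambda\ell},e^{-\Lambda\ell}]$ and $\lceil L/\ell\rceil$ independent uniform points $v_l\in[-1,1]^n$. Reset to each $sv_l$ and record $\ell$ intervals, shortening the last run so that the total is $L$.

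In both cases all sampled states have modulus at most $C_0s$. We require

$$s\le e^{-\Lambda\ell},\qquad 2^{-b}\le s^{D+1}.\tag{8}$$

The Critic is the network $\hat V(x)=\sum_{2\le|\alpha|\le D}w_\alpha x^\alpha$. If $\hat y_k,\hat y_k',\hat r_k$ are the measured endpoints and reinforcement of interval $k$, its weights must satisfy

$$|w_\alpha|\le C_0\rho^{-|\alpha|},\qquad |\hat V(\hat y_k)-\hat V(\hat y_k')-\hat r_k|\le(2C_0s/\rho)^{D+1}.\tag{9}$$

The Taylor polynomial of $V^{\tilde\mu_i}$ satisfies (9). Indeed, $V^{\tilde\mu_i}$ solves the integral Bellman equation, its truncation error at the samples is at most $2C_0(C_0s/\rho)^{D+1}$, and the measurement errors contribute at most $Cs^{D+1}$.

The Critic is *accepted* if, with extrema taken over the polytope (9),

$$\sum_\alpha a^{|\alpha|}(\max w_\alpha-\min w_\alpha)\le a^2\eta_{i+1}.\tag{10}$$

This test takes at most $2L$ linear programs. If it is passed, every point of the polytope satisfies (4), since the remaining Taylor error is at most $2C_0(a/\rho)^{D+1}\le a^2\eta_{i+1}$.

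### 4.2. A determinant condition for acceptance

**Definition 2** (*Rich data*). The data are rich if there are holomorphic $\psi_1,\dots,\psi_L$ with $\|\psi_j\|_\rho\le1$ and

$$|\det[\psi_j(y_k)]|\ge s^\Sigma e^{-C_2D\ell L}.\tag{11}$$

The constant $C_2$ is supplied by Lemmas 3 and 4 and does not depend on $\Lambda$.

The bound on the smallest singular value which follows directly from (11) is far too weak. The next lemma avoids it: a function which is small on the samples has many multiples which are also small there.

**Lemma 1.** *Let $\rho_1=\rho/(2C_0)$. There is $\rho_2>0$ such that the following holds for $\Lambda$ and $D$ large. If the data are rich, $s\le e^{-\Lambda\ell}$, and a holomorphic $H$ satisfies $\|H\|_{\rho_1}\le1$ and $|H(y_k)|\le(2C_0s/\rho)^{D+1}$ for all $k$, then $\|H\|_{\rho_2}\le e^{-D/2}$.*

**Proof.** Put $\theta=1/(2n(n+1))$, $D'=\lfloor\theta D\rfloor$ and $\rho_2=\rho_1e^{-(n+3)/\theta}$. Rescale $x$ so that $\rho_2=1$. The Taylor polynomial $p$ of $H$ of degree $D'$ satisfies $\|H-p\|_1\le2e^{-(n+3)D}$. If $|p|_2\le e^{-D}$, the conclusion follows from $\|p\|_1\le\sqrt L\,|p|_2$.

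Suppose $|p|_2>e^{-D}$. Let $\Pi$ denote truncation at degree $D$, and let $q$ be any polynomial of degree at most $D-D'$. Mahler's inequality (T2 in the Appendix) gives $|pq|_2\ge2^{-nD}|p|_2|q|_2$. Since $|\cdot|_2$ is the $L^2$ norm on the unit torus,

$$|\Pi(Hq)|_2\ge|pq|_2-\|H-p\|_1|q|_2\ge e^{-(n+2)D}|q|_2.$$

On the other hand,

$$|\Pi(Hq)(y_k)|\le(|H(y_k)|+2|y_k|^{D+1})\|q\|_1\le e^{CD}s^D|q|_2.$$

So evaluation at the samples has norm at most $e^{CD}s^D$ on a space of polynomials of degree at most $D$ whose dimension is

$$L'=\binom{D-D'+n}{n}\ge(1-n\theta)L.$$

Also $|\Pi\psi_j|_2\le1$ and $|(\psi_j-\Pi\psi_j)(y_k)|\le e^{CD}s^D$. The matrix $[\psi_j(y_k)]$ is therefore within $e^{CD}s^D$ of a matrix of rank at most $L-L'$. Its norm is at most $L$, so its determinant has modulus at most $e^{CDL}s^{DL'}$.

Now $DL'-\Sigma\ge DL/(2n+2)$. Comparison with (11) gives $\log(1/s)\le C\ell$, with $C$ independent of $\Lambda$. This is a contradiction when $\Lambda>C$. □

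### 4.3. Richness of closed-loop data

Let $A_K=A+B\tilde K_i$, and let $z_1,\dots,z_n$ be the eigenvalues of $Z=e^{TA_K}$. The next three lemmas are proved in the Appendix.

**Lemma 2.** *There is $C_3$ such that, with $\sigma=e^{-C_3D}$ and for any real $v$ with $|v|=1$ fixed before $\kappa$ is drawn, the following hold with probability at least $1-\eta_i$:*

$$|z^\alpha-z^\beta|\ge\sigma\quad\text{for all }\alpha\ne\beta\text{ with }|\alpha|,|\beta|\le D,\tag{12}$$

$$|\det[v,A_Kv,\dots,A_K^{n-1}v]|\ge\sigma.\tag{13}$$

**Lemma 3.** *If (12) and (13) hold with $v=y_1/|y_1|$, $s\le e^{-L}$ and $D$ is large, then free data are rich.*

**Lemma 4.** *If (12) holds, then reset data are rich with probability at least $3/4$.*

**Theorem 2** (*Acceptance*). *Let $a$ be small and $\Lambda,d_0$ large, and assume (8). Whatever the measurement errors, the Critic is accepted with probability at least $1-\eta_i$ for free data and at least $1/2$ for reset data.*

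**Proof.** By Lemmas 2–4 it suffices to show that rich data pass the test. Let $h$ be the difference of two networks satisfying (9), so that $\|h\|_{\rho/2}\le2^{n+1}C_0$. By (7)–(9), Lemma 1 applies to

$$H=(h-h\circ\Phi)/(2^{n+2}C_0).$$

We have $h=2^{n+2}C_0\sum_{k\ge0}H\circ\Phi^k$ and $H(0)=0$. If $2C_0a\le\rho_2$, Schwarz's lemma and (7) give $\|h\|_{2a}\le Ce^{-D/2}$. The range of $w_\alpha$ is thus at most $Ce^{-D/2}(2a)^{-|\alpha|}$. The sum in (10) is at most $Ce^{-D/2}\le C\eta_{i+1}^2\le a^2\eta_{i+1}$. □

## 5. Online algorithm on an Actor/Critic structure

### 5.1. The algorithm and its performance

Let $0<|x(0)|\le\rho$. A smooth stabilizing policy brings any nonzero state of its basin to this set in finite time. Choose large integers $\Lambda_1$ and then $\Lambda_2$, and put

$$\ell_i=\min\{L_i,\ \lfloor b/(\Lambda_2D_i)\rfloor\}.$$

Start with $\mu_0$ in the loop. Iteration $i$ proceeds as follows.

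- If $\ell_i=L_i$, keep the present policy for $\Lambda_1L_i$ intervals. Then switch to $\tilde\mu_i$ and collect free data, with $s=2|\hat y_1|$. If the Critic is rejected, stop learning.
- If $1\le\ell_i<L_i$, collect reset data with $\ell=\ell_i$. Repeat with new random numbers until the Critic is accepted.
- If $\ell_i=0$, stop learning.

After an acceptance, compute $\mu_{i+1}$ from (5). When learning stops, the present policy stays in the loop. The learner evaluates neither $f$ nor $Q$.

**Theorem 3** (*Attainable accuracy*). *Assume A1–A3 and $0<|x(0)|\le\rho$, and let $T>0$ and $0<\zeta<1$. The design constants can be chosen so that:*

i. *The algorithm is regulating for all random draws and all admissible measurement errors.*

ii. *For all $J,M,b$, with probability at least $1-\zeta$, the last policy $\hat u$ computed within $J$ intervals and $M$ transients satisfies*
$$\|\hat u-u^*\|_{C^1(\Omega)}\le Ce^{-cd^*},$$
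*where $d^*$ is given by (1) and $C,c$ may depend on $\zeta$.*

**Proof.** The free iterations come first. In them every policy is held for at least $L_0$ intervals, and $C_0e^{-\omega L_0T/2}\le1$ for large $d_0$. As long as (7) holds, the first transient therefore satisfies $|x(t)|\le C_0e^{-\omega t/2}|x(0)|$. Each later transient uses a single policy.

The switch in a free iteration $i$ occurs after at least $\Lambda_1L_i$ and at most $C\Lambda_1L_i$ intervals. For large $\Lambda_1$,

$$e^{-C\Lambda_1L_i}|x(0)|\le|y_1|\le\tfrac14e^{-\Lambda L_i}.$$

For large $\Lambda_2$, the inequality $b\ge\Lambda_2D_iL_i$ gives $2^{-b}\le|y_1|^{D_i+1}$. Hence $|y_1|\le s\le4|y_1|$, and (8) holds. In a reset iteration (8) follows from $b\ge\Lambda_2D_i\ell_i$. By induction, every accepted Critic satisfies (4) and every policy used satisfies (7). This proves i.

By Theorem 2, the probability that some free iteration fails is at most $\sum\eta_i\le\zeta/2$. A reset iteration needs at most two attempts on average. If $\ell_I\ge1$, iterations $0,\dots,I$ therefore use in expectation at most $Cd_I^n$ intervals and at most

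$$C\sum_{i\le I}D_iL_i/b\le Cd_I^{n+1}/b$$

resets.

Let $I$ be the largest index with $d_I\le c'd^*$. If there is none, the claim holds with a large $C$. For small $c'$ we have $\ell_I\ge1$, and the two expectations are at most $\zeta J/4$ and $\zeta M/4$. By Markov's inequality, with probability at least $1-\zeta$ iteration $I$ is completed within $J$ intervals and with fewer than $M$ resets. Since $d_{I+1}>c'd^*$, Theorem 1 gives ii. □

**Corollary 1** (*One trajectory*). *Under the assumptions of Theorem 3, with exact measurements, the algorithm never resets and $|x(t)|\le Ce^{-ct}$. With probability at least $1-\zeta$, for all $t$, the policy in use at time $t$ is within $C\exp(-ct^{1/n})$ of $u^*$ in $C^1(\Omega)$.*

**Proof.** All iterations are free. If none fails, $\tilde\mu_i$ is replaced by time $Cd_i^n$. Apply Theorem 1. □

The regressors tend to zero exponentially along this trajectory, so they are not persistently exciting.

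### 5.2. Optimality of the rate

Fix a problem satisfying A1 and A2, and regulation constants $C_*,\omega_*$. Choose $\bar\rho\ge C_*$ with $X\subset\{|x|\le\bar\rho\}$. Let $\mathcal Q$ be the set of real polynomials $q=O(|x|^3)$ with $\|q\|_{\bar\rho}\le\varepsilon_0$.

For small $\varepsilon_0\le1$, Fact 1 shows that the problems with state cost $Q+q$, $q\in\mathcal Q$, satisfy A1–A3 on a common cube $\Omega$ with common bounds. A single instance of our algorithm thus satisfies Theorem 3 on the whole family. Let $V_q^*$ and $u_q^*$ be the optimal costs and policies.

**Theorem 4** (*Lower bound*). *There is $C$ with the following property. For all $J,M,b$ and every learner which is regulating on this family, even one that is told $f$ and the unperturbed $Q$, there are $q\in\mathcal Q$ and admissible measurement errors such that*

$$\sup_\Omega|\hat u-u_q^*|\ge e^{-Cd^*}$$

*with probability at least $1/3$.*

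**Proof.** Let $d=\lceil C_4d^*\rceil$ with $C_4\ge12$ large. Number the coordinates so that the first row of $B$ is nonzero. Let $\mathcal H$ be the real span of the monomials $x^\alpha$ with $d\le|\alpha|\le3d/2$ and $\alpha_1\ge1$. Its dimension is $N\ge cd^n$.

Put $F=f+gu^*$. For $h\in\mathcal H$ let $q_h$ be the Taylor polynomial of degree $2d$ of $-\nabla h^TF$. It is linear in $h$, it is $O(|x|^d)$, and $\|q_h\|_{\bar\rho}\le e^{Cd}|h|_2$. Call $h$ *small* if $|h|_2\le10\tau\sqrt N$, where $\tau=e^{-C_5d}$. Choose $C_5$ so that every small $h$ satisfies $\|h\|_{\bar\rho}\le1$ and

$$\|q_h\|_{\bar\rho}\le\varepsilon_0e^{-d}/\max(1,T).\tag{14}$$

*Separation of the optimal policies.* For small $h$, the difference $w=V^*_{q_h}-V^*$ is $O(|x|^3)$ and solves

$$\nabla w^TF+q_h=\tfrac14\nabla w^TgR^{-1}g^T\nabla w.$$

Since $F'(0)$ is Hurwitz, the operator $w\mapsto\nabla w^TF$ preserves every positive order of vanishing. If $w$ had order $j<d$, the left side would have order $j$ and the right side order at least $2j-2>j$. So $w=O(|x|^d)$, and then $w-h=O(|x|^{2d-2})$. By Fact 1, $w-h$ is uniformly bounded on a fixed polydisc. Hence $|\nabla(w-h)(x)|\le(C|x|)^{2d-3}$ near zero.

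Let $h,h'$ be small, with $|h-h'|_2\ge\tau$. Their difference vanishes on the hyperplane $x_1=0$, to which some column of $g$ is transversal at the origin. Integrating along that vector field, and comparing the coefficients of a polynomial with its values on a real cube, we get for small $\varrho$

$$C\sup_{|x|\le\varrho}|g^T\nabla(h-h')|\ge\sup_{|x|\le c\varrho}|h-h'|\ge(c'\varrho)^{3d/2}\tau,$$

with suprema over real $x$. As $2d-3\ge7d/4$, a fixed small $\varrho$ gives

$$\sup_\Omega|u^*_{q_h}-u^*_{q_{h'}}|\ge c(c'\varrho)^{3d/2}\tau-(C\varrho)^{2d-3}\ge2e^{-Cd}.\tag{15}$$

*The measurement errors.* Let $k_*=0$ if $d\ge b$, and otherwise $k_*=\lceil b/(\omega_*Td)\rceil\le Cb/d$. Report all states exactly. Report the reinforcement exactly on the first $k_*$ intervals of each transient, and omit the contribution of $q_h$ afterwards.

For small $h$ these errors are admissible, by induction over the intervals. Indeed, regulation, (14) and Schwarz's lemma bound the omitted term by $e^{-d-d\omega_*Tk_*}\le2^{-b}$. At most $\min\{J,Mk_*\}$ reports contain a contribution of $q_h$. For large $C_4$ this number is at most $N/2$, whichever term attains the minimum in (1).

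*Indistinguishability.* Give $h$ independent centered Gaussian coefficients of variance $\tau^2$, and stop any run which leaves $X$. The plant does not depend on $h$. Hence each informative report reveals one linear functional of $h$, determined by the earlier reports and the learner's random numbers.

Conditionally on all reports and random numbers, the component $h_\perp$ of $h$ in the common kernel of these functionals is still centered Gaussian, with variance $\tau^2$ in at least $N/2$ dimensions. Thus $h'=h-2h_\perp$ has the same conditional law as $h$ and produces the same output $\hat u$.

With probability at least $0.97$, both $h$ and $h'$ are small and $|h-h'|_2\ge\tau$. By (15), $\hat u$ then has error at least $e^{-Cd}$ for one of them. By symmetry, with probability greater than $1/3$, $h$ is small and the error for $h$ is at least $e^{-Cd}$. Some fixed small $h$ therefore has the stated property. □

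**Remark 2.** Theorem 4 hides the uncertainty in the state cost. For a learner which is given that cost exactly and lacks only $f$, Theorem 3 remains valid, but we do not claim that its rate is optimal.

## 6. Examples

### 6.1. Example 1

The two plants simulated by Vrabie and Lewis (2009) have polynomial optimal costs and

$$A=\begin{pmatrix}-1&1\\-1/2&-1/2\end{pmatrix},\qquad B=0,\qquad T=0.1.$$

They are stabilizable but violate A2. In the proof of Theorem 3, however, controllability beyond stabilizability enters only through Lemma 2, whose conclusions can be checked directly.

The eigenvalues of $A$ are $(-3\pm\mathrm i\sqrt7)/4$. There is no real eigenvector, so (13) holds. If $|\alpha|\ne|\beta|$, then (12) follows by comparing moduli. Otherwise $z^\alpha/z^\beta=e^{2\mathrm ij\vartheta}$, with $\vartheta=\sqrt7/40$ and $0<|j|\le D$. The number $\vartheta^2$ is rational and $\pi^2$ has finite irrationality measure (Rhin & Viola, 1996). Hence $j\vartheta$ is at distance at least $D^{-C}$ from $\pi\mathbb Z$, and (12) follows.

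Take $X$ to be a sublevel set of $V^*$. For both plants Corollary 1 then holds deterministically, with $\kappa=0$. With exact data, one trajectory suffices without any randomization.

### 6.2. Example 2

In general, data from an unperturbed policy can be insufficient. Let $\dot x=u$ in the plane, $\mu(x)=-x$, and start on the $x_1$-axis. The state stays on this axis. The costs $x^Tx$ and $x^Tx+x_2^4$ give identical data, although their functions $V^\mu$ differ by $x_2^4/4$. The perturbation $\kappa$ removes such resonances.

## 7. Conclusions

For analytic problems with controllable linearization, direct adaptive optimal control does not require persistent excitation. One exactly measured decaying trajectory yields the optimal feedback on any compact connected neighborhood of the origin on which the optimal cost is analytic. For regulating learners which see the state cost only through the reinforcement, formula (1) gives the best exponent up to a constant factor. With a fixed number of transients, order $\log^{n+1}(1/\varepsilon)$ bits are needed, whatever the network or training rule. The constants are not optimized and depend on $n$. The best rate when the state cost is known exactly remains open.

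## Appendix

We use three classical inequalities.

**T1** (Brudnyi & Ganzburg, 1973). For a nonzero polynomial $\chi$ of degree at most $k$ on a cube in $\mathbb R^N$, the set where $|\chi|\le\epsilon\sup|\chi|$ has relative volume at most $4N\epsilon^{1/k}$.

**T2** (Mahler, 1962). Let $\mathfrak M(p)$ be the exponential of the mean of $\log|p|$ on the unit torus. It is multiplicative, and $\mathfrak M(p)\le|p|_2\le\sum|p_\alpha|\le2^k\mathfrak M(p)$, where $k$ is the sum of the partial degrees of $p$.

**T3** (Cartan's theorem; Levin, 1996). Let $G$ be holomorphic on $|s|\le2es_0$ with $G(0)=1$. On $|s|\le s_0$, outside discs whose radii sum to at most $s_0/32$, we have $\log|G(s)|\ge-C\log\max|G|$, with $C$ absolute.

**Proof of Lemma 2.** By pole placement, there is a fixed cube of gains which contains $\mathcal S$ and realizes every spectrum in $[-2,-1]^n$.

The determinant in (13) is a polynomial $\chi_v(K)$ of bounded degree. To see that it is nonzero, choose independent vectors $x_1=v$ and $x_{k+1}=Ax_k+Bu_k$. If this process stopped before $n$ vectors, their span would contain the range of $B$ and be $A$-invariant, contradicting A2. A gain with $Kx_k=u_k$ then has $\chi_v(K)\ne0$. By compactness, $\sup|\chi_v|\ge c$ on the cube, uniformly in $v$. By T1, (13) fails on a set of volume at most $C\sigma^c$.

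Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A+BK$. If (12) fails at $K\in\mathcal S$, then

$$|T\gamma\cdot\lambda-2\pi\mathrm ik|\le e^{CD}\sigma$$

for some nonzero $\gamma\in\mathbb Z^n$ and some $k\in\mathbb Z$, both of size at most $CD$. Define

$$\chi_{\gamma,k}(K)=\prod_{\varpi}\Big(T\sum_j\gamma_j\lambda_{\varpi(j)}-2\pi\mathrm ik\Big),$$

the product being over all permutations. By symmetry this is a polynomial in $K$ of degree at most $n!$. At the failing gain its modulus is at most $e^{CD}\sigma$.

Each slab $|\sum_j\gamma_j\lambda_{\varpi(j)}|\le1/(4\,n!)$ has volume at most $1/(2\,n!)$ in $[-2,-1]^n$. Some real spectrum avoids all of them, so $\sup|\chi_{\gamma,k}|\ge c$ on the cube. By T1 and a union bound, the total probability of failure is at most

$$\eta_i^{-mn}(CD)^{n+1}(e^{CD}\sigma)^c.$$

Since $\eta_i\ge e^{-D}$, this is at most $\eta_i$ for large $C_3$. □

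**Proof of Lemma 3.** Let $\mathbf l_j$ be a unit left eigenvector of $A_K$ corresponding to $z_j$. Multiplying the matrix in (13) by $\mathbf l_j$ shows that $|\mathbf l_jv|\ge c\sigma$.

Fix $N_0$, uniformly over $\mathcal S$, with $e^{-\omega T(N_0+1)}\le\frac12\min_j|z_j|$. On polynomials with terms of degrees $2,\dots,N_0$, composition with $\Phi$ followed by truncation is an operator of bounded norm and dimension. Its eigenvalues are the corresponding $z^\alpha$. By (12) and Cramer's rule there is a polynomial $p_j=\mathbf l_jx+O(|x|^2)$ of degree at most $N_0$, with coefficients at most $\sigma^{-C}$, such that

$$S_j=p_j\circ\Phi-z_jp_j=O(|x|^{N_0+1}).$$

By (7), the series

$$\xi_j=p_j+\sum_{k\ge0}z_j^{-k-1}S_j\circ\Phi^k$$

converges, with $\|\xi_j\|_\rho\le\sigma^{-C}$ and $\xi_j\circ\Phi=z_j\xi_j$. Since $s\le e^{-L}$ and $L\ge D^2/2$, for large $D$

$$|\xi_j(y_1)|\ge c\sigma s-\sigma^{-C}s^2\ge c'\sigma s.$$

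We have $\xi(y_k)^\alpha=\xi(y_1)^\alpha(z^\alpha)^{k-1}$. Vandermonde's formula and (12) give

$$|\det[\xi(y_k)^\alpha]|\ge(c'\sigma s)^\Sigma\sigma^{L^2}\ge s^\Sigma e^{-CDL^2}.$$

Finally $\|\xi^\alpha\|_\rho\le e^{CD^2}\le e^{CDL}$. Dividing each $\xi^\alpha$ by this bound gives (11) with $\ell=L$. □

**Proof of Lemma 4.** Take the monomials of degree at most $D$ as the $\psi_j$, and put

$$G(s)=s^{-\Sigma}\det[\Phi^k(sv_l)^\alpha].$$

By (7), $G$ is holomorphic on $|s|\le\rho$ and bounded by $L!\,C_0^\Sigma\le e^{CDL}$. Its value at zero is $\Delta(v)=\det[(Z^kv_l)^\alpha]$. This polynomial is homogeneous of degree $\Sigma$, and its partial degrees sum to at most $2nDL$.

Choose a unitary $U$ with $Z'=U^*ZU$ upper triangular, and substitute $v_l=Uw_l$. The induced change of polynomial basis has determinant of modulus one, so $|\Delta|=|\det[(Z'^kw_l)^\alpha]|$. Order the monomials lexicographically, with the variables of $w_1$ first, then those of $w_2$, and so on. The leading term of $(Z'^kw_l)^\alpha$ is $z^{k\alpha}w_l^\alpha$.

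Expand the determinant by Laplace's rule along the runs. Each term assigns a set of exponents to each run. The largest monomial occurs only when the first run receives the $\ell$ largest exponents, the second the next $\ell$, and so on. Its coefficient is, up to sign, a product of Vandermonde determinants, of modulus at least $\sigma^{\ell L}$ by (12). By Cauchy's estimate, homogeneity and T2,

$$\sigma^{\ell L}\le n^{\Sigma/2}\,2^{2nDL}\,\mathfrak M(\Delta).$$

For every complex $z$ we have $\frac12\int_{-1}^1\log|t-z|\,dt\ge\log\max(1,|z|)-C$. Factor $\Delta$ in one variable at a time and apply this inequality together with Jensen's formula. This gives

$$\mathbb E\log|\Delta(v)|\ge\log\mathfrak M(\Delta)-CDL\ge-CD\ell L.$$

As $\log|\Delta|\le CDL$, Markov's inequality gives $|G(0)|\ge e^{-CD\ell L}$ with probability at least $7/8$.

Apply T3 to $G/G(0)$ with $s_0=e^{-\Lambda\ell}\le\rho/6$. With conditional probability at least $7/8$ we obtain $|G(s)|\ge e^{-CD\ell L}$, where $C$ does not depend on $\Lambda$. This is (11). □
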